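# The size of branch-and-bound trees for parabolic optimal control problems with a bounded number of switchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many branch-and-bound nodes are needed to solve a tracking problem for the heat equation, with one binary switch and at most $\sigma$ switchings, to accuracy $\varepsilon$ by convex hull relaxations. For even $\sigma$ and a positive Tikhonov parameter, the largest growth exponent over all desired states is exactly $3\sigma/4$, on every domain and for every nonzero form function. Pointwise fixings at dyadic points solve each instance with $O(\varepsilon^{-3\sigma/4}\log(1/\varepsilon))$ nodes, and every branching strategy needs $\Omega(\varepsilon^{-3\sigma/4})$ nodes if the desired state is the uncontrolled one. For a Tikhonov parameter of order at most $\sqrt\varepsilon$, the exponent drops to at most $\sigma/4$. No nondegeneracy or additional regularity is assumed. The upper bounds follow from a structural result: the nearly optimal switching points always form a set of dimension at most $\lceil\sigma/2\rceil$.

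## 1 Introduction

Optimal control problems with binary switches are usually treated by rounding a relaxed control [17, 18] or by locally optimizing the switching times [8]. When the number of switchings is limited, neither technique certifies global optimality. Buchheim, Grütering, and Meyer [3, 4, 5] developed a branch-and-bound algorithm in function space that does. It branches by fixing the switch at a point in time, and it obtains dual bounds from the convex hull of the remaining controls; see [2] for extended formulations of such hulls. They show that finitely many fixings suffice for any given accuracy [5, Sect. 3]. The size of the tree and its dependence on the Tikhonov parameter are examined experimentally.

We ask how fast this tree can grow as the tolerance $\varepsilon$ tends to zero, and which desired state makes it grow fastest. The problem under consideration is

$$
\left\{\quad
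\begin{aligned}
\min\quad & \tfrac12\|y-y_{\mathrm d}\|_{L^2(Q)}^2+\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=u(t)\psi(x)\quad\text{in }Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\\
& u\in D(\sigma):=\{u\in BV(0,T;\{0,1\}):|u|_{BV(0,T)}\le\sigma\}.
\end{aligned}\right.
\tag{P}
$$

As in [5], $\Omega$ is a bounded Lipschitz domain, $\psi\in H^{-1}(\Omega)$, $y_0\in L^2(\Omega)$, $y_{\mathrm d}\in L^2(Q)$, and $\alpha\ge0$. We assume that $\psi\neq0$ and that $\sigma\ge1$ is an integer. The Tikhonov term is constant on $D(\sigma)$, so $\alpha$ affects only the relaxations.

Enumerating all switching patterns on a grid of width proportional to $\varepsilon$ gives $O(\varepsilon^{-\sigma})$ nodes. The theory of the cluster problem [7, 11, 19] gives better estimates under growth conditions at the minimizers, such as the order $\varepsilon^{-\sigma/2}$ for first-order bounds at a nondegenerate minimizer. More generally, the work of such methods can be expressed through covering numbers of near-optimal sets [1, 14], and we follow this way of counting. These results take the size of the near-optimal sets as an input. To our knowledge, no nontrivial bound on this size was known for (P), whose minimizers need not even be isolated.

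We show that, for every instance, a dyadic branching rule generates at most

$$
C\,\varepsilon^{-\lceil\sigma/2\rceil/2}\Big(1+\frac{\alpha}{\sqrt\varepsilon}\Big)^{\sigma}\log\frac1\varepsilon
$$

nodes, where $C$ depends on the instance but not on $\alpha$ or $\varepsilon$. For even $\sigma$ and fixed $\alpha>0$, the exponent is $3\sigma/4$. It is attained, for all branching strategies, by the instance in which the control $u=0$ produces the desired state exactly. More generally, if $y_{\mathrm d}$ is produced by a control with $\theta\le\sigma$ switchings and $\sigma-\theta$ is even, the smallest tree has size $\Theta(\varepsilon^{-(3\sigma-\theta)/4})$. Each used switching thus costs a factor $\varepsilon^{-1/2}$, and each unused one costs $\varepsilon^{-3/4}$.

The proof has to deal with three difficulties.

- As $y_{\mathrm d}$ is arbitrary, we have no control over the Hessian with respect to the switching points, which need not even exist. However, $y_{\mathrm d}$ enters only through separable terms, and these cancel when two controls exchange a switching point. This is a variant of Minty's argument [13], as used in multi-marginal optimal transport by Pass [16] and by Nenna and Pegon [15]; see Section 4.1.
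- Those works assume a nondegeneracy condition on mixed derivatives. We prove that the condition we need always holds for the heat equation. The tools are total positivity [10] and path expansions in planar networks, in the tradition of [6, 9, 12]; see Appendix A.
- The exchange argument fails where switching points collide. We show that collisions matter only if the optimal control also minimizes the tracking term over all $[0,1]$-valued controls, and then estimate the near-optimal set directly; see Section 4.2.

Section 5 contains the upper bounds and Section 6 the lower bounds. We do not determine the worst-case exponent exactly in two cases. For odd $\sigma$ and $\alpha>0$, we locate it within $1/4$ of $3\sigma/4$. For $\alpha=0$, we show that its supremum over $\psi$ and $y_{\mathrm d}$ lies between $\lceil\sigma/3\rceil/2$ and $\lceil\sigma/2\rceil/2$.

## 2 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\|\cdot\|_1$ for that of $L^1(0,T)$, and we set $r:=\lfloor\sigma/2\rfloor$. Positive constants $c,C$ may depend on $\Omega,T,\psi,y_0,y_{\mathrm d}$, and $\sigma$. They depend on $\alpha$ only where $\alpha$ is declared fixed.

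### 2.1 Solution mapping

The state belonging to $u$ is $Su=Au+\zeta$, where $A$ is linear and $\zeta$ is the uncontrolled state. Let $0<\lambda_1<\lambda_2<\cdots$ be those Dirichlet eigenvalues of $-\Delta$ for which the component $\psi_n$ of $\psi$ in the eigenspace is nonzero. This list may be finite. With $\nu_n:=\|\psi_n\|_{L^2(\Omega)}^2$, the assumption $\psi\in H^{-1}(\Omega)$ gives $\kappa:=\sum_n\nu_n/(2\lambda_n)<\infty$.

We have $Aw=\sum_n\eta_n\psi_n$, where $\eta_n'+\lambda_n\eta_n=w$ and $\eta_n(0)=0$. Therefore $\|Aw\|^2=\iint K(s,t)w(s)w(t)\,ds\,dt$, with the symmetric kernel given for $s\le t$ by

$$
K(s,t)=\sum_n\nu_nf_{\lambda_n}(s)g_{\lambda_n}(t),\qquad f_\lambda(s):=e^{-\lambda(T-s)},\quad g_\lambda(t):=\frac{\sinh(\lambda(T-t))}{\lambda}.
\tag{1}
$$

Let $W(t):=\int_0^tw$. From $0\le K\le\kappa$ and $W(t)=\eta_1(t)+\lambda_1\int_0^t\eta_1$, we obtain

$$
\|Aw\|^2\le\kappa\|w\|_1^2\qquad\text{and}\qquad\|W\|_{L^2(0,T)}\le C\|Aw\|.
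\tag{2}
$$

Let $J(u)$ be the objective of (P) with $y=Su$.

### 2.2 Parametrization by switching points

Controls are identified with their right-continuous representatives on $[0,T)$. The set $D(\sigma)$ consists of the functions

$$
u_{b,t}:=b+\sum_{i=1}^\sigma(-1)^{i-1+b}\chi_{[t_i,T)},\qquad b\in\{0,1\},\quad t\in\mathcal T:=\{0\le t_1\le\dots\le t_\sigma\le T\}.
$$

Since $\|u_{b,t}-u_{b,t'}\|_1\le\sum_i|t_i-t_i'|$, it is compact in $L^1(0,T)$, and (P) attains its optimal value $J^\star$. The *excess*

$$E(u):=J(u)-J^\star,\qquad u\in D(\sigma),$$

does not depend on $\alpha$. By (2), it is Lipschitz continuous with respect to $\|\cdot\|_1$.

**Lemma 2.1.** *For each $b$, there are functions $\varphi_1,\dots,\varphi_\sigma$ such that*

$$
E(u_{b,t})=V(t)+\sum_{i=1}^\sigma\varphi_i(t_i),\qquad V(t):=-\sum_{i<j}(-1)^{i+j}\,\Gamma(t_i,t_j),
$$

*where $\Gamma(s,t):=\sum_n\nu_n\lambda_n^{-3}e^{-\lambda_n(T-s)}\big(\cosh(\lambda_n(T-t))-1\big)$. Near every point with $s<t\le T$, the function $\Gamma$ is analytic in the variables $s$ and $(T-t)^2$, and $\partial_s\partial_t\Gamma=-K$.*

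*Proof.* When $\frac12\|Su_{b,t}-y_{\mathrm d}\|^2$ is expanded, the only terms containing two different switching points are $(-1)^{i+j}k(t_i,t_j)$ for $i<j$, where $k(s,t):=\int_s^T\int_t^TK$. By (1), we have $k(s,t)=k(t,t)+\Gamma(t,t)-\Gamma(s,t)$ for $s\le t$. This gives the decomposition.

The function $z\mapsto\cosh(\lambda\sqrt z)$ is entire and bounded in modulus by $e^{\lambda\sqrt{|z|}}$. With $z=(T-t)^2$, the series for $\Gamma$ thus converges locally uniformly in the complex domain $\operatorname{Re}(T-s)>\sqrt{|z|}$. Termwise differentiation completes the proof. ∎

## 3 Branch-and-bound trees

We identify a node with its set $R\subseteq D(\sigma)$ of feasible controls. Its dual bound in [5] is

$$\operatorname{LB}(R):=\inf\{J(v):v\in\overline{\operatorname{conv}}(R)\}.$$

By continuity, the closure may be omitted.

An *$\varepsilon$-certificate* is a finite cover of $D(\sigma)$ by sets $R$ with $\operatorname{LB}(R)\ge J^\star-\varepsilon$. Let $N(\varepsilon)$ be the smallest size of such a cover. Consider any branch-and-bound method with absolute tolerance $\varepsilon$ that bounds a node by minimizing $J$ over a convex set containing it. On termination, its leaves form an $\varepsilon$-certificate. It therefore needs at least $N(\varepsilon)$ nodes, whichever disjunctions and cutting planes it uses.

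**Lemma 3.1.** *Let $\emptyset\ne R\subseteq D(\sigma)$.*

*(i) If $R$ has diameter at most $\rho$ in $L^1(0,T)$, then $\inf_RJ\le\operatorname{LB}(R)+\frac14(\kappa\rho^2+\alpha\rho)$.*

*(ii) If $\operatorname{LB}(R)\ge J^\star-\varepsilon$ and $u,u'\in R$ have excess at most $\varepsilon$, then $\|A(u-u')\|^2+\alpha\|u-u'\|_1\le16\varepsilon$.*

*Proof.* Since $J$ is quadratic, every convex combination $v=\sum_i\mu_iu_i$ of binary controls satisfies

$$
\sum_i\mu_iJ(u_i)-J(v)=\frac14\sum_{i,j}\mu_i\mu_j\big(\|A(u_i-u_j)\|^2+\alpha\|u_i-u_j\|_1\big).
$$

Together with (2), this yields (i). For (ii), take $v=\frac12(u+u')$. ∎

For the upper bounds, we use only pointwise fixings. For $\ell\ge0$, let

$$h_\ell:=2^{-\ell}T,\qquad G_\ell:=\{0,h_\ell,\dots,T-h_\ell\}.$$

A time point is *determined* in a node if all controls of the node agree there. The *dyadic rule* prunes $R$ if $\operatorname{LB}(R)\ge J^\star-\varepsilon$. Otherwise, it picks an undetermined point $\tau$ from the coarsest grid containing one, and branches into $u(\tau)=0$ and $u(\tau)=1$. Such a point exists, since otherwise $R$ is a singleton and is pruned. Let $N_{\mathrm{dy}}(\varepsilon)$ be the resulting number of nodes. We thus assume exact dual bounds and use $J^\star$ as primal bound; for the latter, see the end of Section 5.

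An *$\ell$-cell* is a nonempty set obtained from $D(\sigma)$ by fixing all values on $G_\ell$. We call it *open* if its dual bound is less than $J^\star-\varepsilon$. Let $n_\ell$ be the number of $(\ell+1)$-cells contained in open $\ell$-cells, and set

$$\delta_\ell:=\kappa\sigma^2h_\ell^2+\tfrac12\alpha\sigma h_\ell.$$

**Lemma 3.2.** *Every $\ell$-cell has $L^1$-diameter at most $2\sigma h_\ell$. Open $\ell$-cells exist only if $\delta_\ell>\varepsilon$, and each of them contains a control of excess at most $\delta_\ell$. Moreover,*

$$N(\varepsilon)\le N_{\mathrm{dy}}(\varepsilon)\le3+2\sum_{\ell:\ \delta_\ell>\varepsilon}n_\ell.$$

*Proof.* Two controls in the same cell agree on every grid interval in which neither of them switches. This bounds the diameter. By Lemma 3.1(i), an open $\ell$-cell contains some $u$ with $0\le E(u)<\delta_\ell-\varepsilon$.

Consider a node that is branched at a point of $G_{\ell+1}\setminus G_\ell$. It lies in an $\ell$-cell, which is open because enlarging a set cannot increase its dual bound. All fixings of the node belong to $G_{\ell+1}$, so it is a union of at least two $(\ell+1)$-cells. Any two such nodes are disjoint or strictly nested, so there are at most $n_\ell$ of them. Apart from these, only the root can be branched. Each branching creates two nodes. ∎

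## 4 Near-optimal controls

For $Z\subseteq\mathcal T$, let $\operatorname{cov}(Z,h)$ be the smallest number of axis-parallel cubes of side $h$ that cover $Z$. We fix $b\in\{0,1\}$ and estimate this number for

$$Z(h):=\{t\in\mathcal T:E(u_{b,t})\le h^2\}.$$

### 4.1 Separated switching points

The kernel $K$ vanishes at the final time. We therefore normalize it by

$$\hat K(s,t):=\frac{K(s,t)}{(T-s)(T-t)},$$

which extends continuously to all $s\neq t$ in $[0,T]$.

**Theorem 4.1.** *Let $r\ge1$ and $0\le t_1<\dots<t_{2r}\le T$. Then $\{1,\dots,2r\}$ has a partition into sets $X,Y$ of size $r$ such that the matrix $(\hat K(t_i,t_j))_{i\in X,j\in Y}$ is nonsingular.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *If $t^\star\in\mathcal T$ has pairwise distinct entries, then it has a neighborhood $U$ in $\mathcal T$ such that*

$$\operatorname{cov}(Z(h)\cap U,h)\le Ch^{-\lceil\sigma/2\rceil}\log(1/h)\qquad\text{for }0<h\le\tfrac12.$$

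*The logarithm can be omitted unless $\sigma$ is even and $t^\star_\sigma=T$.*

*Proof.* The case $\sigma=1$ is trivial. Otherwise, apply Theorem 4.1 to $t_1^\star,\dots,t_{2r}^\star$. By the symmetry of $\hat K$, we may assume $2r\in Y$. Call $j\in Y$ *exceptional* if $t_j^\star=T$, which forces $j=2r=\sigma$. We use the coordinate $z_j:=(T-t_j)^2$ for an exceptional index and $z_j:=t_j$ for all other indices. Derivatives refer to these coordinates.

By Lemma 2.1, $V$ is smooth near the point $z^\star$ corresponding to $t^\star$. The matrix $(\partial_i\partial_jV(z^\star))_{i\in X,j\in Y}$ arises from the one in Theorem 4.1 by multiplying rows and columns with nonzero numbers, so it is nonsingular. Choose $\Lambda>\max_j|\partial_j^2V(z^\star)|$ and set

$$\xi_j(z):=\partial_jV(z)-\Lambda z_j,\qquad j\in Y.$$

Let $U$ be a product of pairwise disjoint compact intervals that are neighborhoods of the $t_i^\star$ in $[0,T]$. If they are small enough, then $|\partial_j^2V|\le\Lambda$ on $U$, and by the inverse function theorem the restriction to $U$ of

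$$
z\mapsto\big((z_i)_{i\notin X},\,(\xi_j(z))_{j\in Y}\big)
\tag{3}
$$

has a Lipschitz inverse.

Let $z,z'$ represent points of $Z(h)\cap U$, and let $j\in Y$. Exchanging their $j$-th entries gives two points of $U$, both of nonnegative excess. We subtract the excesses of $z$ and $z'$ from the sum of the two new excesses. All $\varphi_i$ cancel, and Taylor's formula for $V$ gives

$$-2h^2\le\big(\partial_jV(z)-\partial_jV(z')\big)(z_j'-z_j)+\Lambda(z_j'-z_j)^2.$$

Equivalently,

$$
\big(\xi_j(z')-\xi_j(z)\big)(z_j'-z_j)\le2h^2.
\tag{4}
$$

For integers $0\le m\le T/h$, let $\Xi_m$ be the set of values of $\xi_j$ at those points of $Z(h)\cap U$ with $t_j\in[mh,(m+1)h)$. If $j$ is exceptional, we use $T-t_j$ instead of $t_j$ in this definition. For points belonging to indices $m$ and $m'\ge m+2$, we have $z_j'-z_j\ge h$ in the ordinary case and $z_j'-z_j\ge m'h^2$ in the exceptional case. Thus (4) implies

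$$\sup\Xi_{m'}\le\inf\Xi_m+e_{m'},$$

with $e_{m'}=2h$ or $e_{m'}=2/m'$, respectively. If $m_1<\dots<m_p$ are the indices of one parity with $\Xi_m\ne\emptyset$, then

$$
\sum_{k=1}^p\operatorname{diam}\Xi_{m_k}=\sup\Xi_{m_1}-\inf\Xi_{m_p}+\sum_{k=2}^p\big(\sup\Xi_{m_k}-\inf\Xi_{m_{k-1}}\big)\le C+\sum_{2\le m\le T/h}e_m.
$$

The pairs $(t_j,\xi_j)$ arising from $Z(h)\cap U$ can be covered by $\sum_m(1+h^{-1}\operatorname{diam}\Xi_m)$ squares of side $h$. This number is therefore at most $C/h$, or $Ch^{-1}\log(1/h)$ if $j$ is exceptional.

Now choose one such square for each $j\in Y$ and, if $\sigma$ is odd, a grid interval of length $h$ for $t_\sigma$. There are at most $Ch^{-\lceil\sigma/2\rceil}$ choices, up to one logarithmic factor in the exceptional case. Each choice determines the entries $t_i$ with $i\notin X$, as well as the image under (3), up to $O(h)$. By the Lipschitz continuity of the inverse, it also determines the entries $t_i=z_i$ with $i\in X$ up to $O(h)$. So each choice requires a bounded number of cubes. ∎

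### 4.2 Unused switchings

If two entries of $t$ coincide, then $u_{b,t}$ has at most $\sigma-2$ switchings. A short pulse can then be added anywhere, as in the mode insertion technique of [8].

**Lemma 4.3.** *If an optimal control $\bar u$ has at most $\sigma-2$ switchings, then*

$$
E(u)\ge\tfrac12\|A(u-\bar u)\|^2\qquad\text{for all }u\in D(\sigma).
\tag{5}
$$

*Proof.* With $p:=A^*(S\bar u-y_{\mathrm d})\in L^2(0,T)$, we have

$$E(u)=\int_0^Tp\,(u-\bar u)\,dt+\tfrac12\|A(u-\bar u)\|^2.$$

Flipping $\bar u$ on $[\tau,\tau+h)$ preserves feasibility. By (2), this gives $\int_\tau^{\tau+h}p\,(1-2\bar u)\,dt\ge-\frac\kappa2h^2$. Lebesgue's differentiation theorem yields $p\,(1-2\bar u)\ge0$ almost everywhere. Hence $p\,(u-\bar u)\ge0$ for every $u$ with values in $[0,1]$. ∎

**Lemma 4.4.** *Let $\bar u\in D(\sigma)$ have exactly $\theta$ switchings, and let $B(\rho):=\{t\in\mathcal T:\|A(u_{b,t}-\bar u)\|\le\rho\}$. Then*

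$$\operatorname{cov}(B(\rho),\rho)\le C\rho^{-(\sigma-\theta)/2}\qquad\text{for }0<\rho\le1.$$

*Proof.* We first show

$$
\operatorname{vol}B(\rho)\le C\rho^{(\sigma+\theta)/2}.
\tag{6}
$$

It suffices to consider small $\rho$. Outside a null set of parameters, the $t_i$ and the switching points of $\bar u$ are distinct interior points. We fix one of their finitely many possible orders. They divide $(0,T)$ into $\sigma+\theta+1$ pieces, on which the primitive $W$ of $u_{b,t}-\bar u$ is alternately constant and of slope $\pm1$. We call these pieces *flat* and *steep*.

For $t\in B(\rho)$, we have $\|W\|_{L^2(0,T)}\le C\rho$ by (2). A steep piece of length $x$ contributes at least $x^3/12$ to $\int W^2$, so $x\le C\rho^{2/3}$. Let $x_1,\dots,x_m$ be the lengths of the steep pieces that are followed by a flat piece, and let $d_1,\dots,d_m$ be the lengths of these flat pieces. On the $k$-th of them, $W$ has the value $W_k=\sum_{i\le k}\pm x_i$, with signs depending only on the chosen order. Consequently,

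$$|W_k|\le C\rho\,d_k^{-1/2}.$$

In each of the $\theta+1$ intervals on which $\bar u$ is constant, mark a longest piece. Again we fix one of finitely many possibilities. Marked pieces have length at least $c$, so they are flat for small $\rho$. The lengths of the $\sigma$ unmarked pieces are affine coordinates for $t$.

We first integrate over the steep lengths. The map $(x_k)\mapsto(W_k)$ preserves volume, so the result is at most $C\rho^m\prod d_k^{-1/2}$, with an additional factor $\rho^{2/3}$ if the last piece is steep. The product can be restricted to unmarked pieces, and it is integrable over their lengths. If the last piece is flat, then $2m\ge\sigma+\theta$. If it is steep, then $2m\ge\sigma+\theta-1$. In both cases, (6) follows.

Now divide $[0,T]^\sigma$ into cubes of side $T/\lceil T/\rho\rceil$. Every $t\in B(\rho)$ lies in a cube with nondecreasing indices. At least the fraction $1/\sigma!$ of that cube belongs to $\mathcal T$, and this part is contained in $B(C\rho)$ by (2). By (6), there are at most $C\rho^{(\sigma+\theta)/2-\sigma}$ such cubes. ∎

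The two situations together cover all instances.

**Theorem 4.5.** *For every instance of (P) and all $0<h\le\frac12$,*

$$\operatorname{cov}(Z(h),h)\le Ch^{-\lceil\sigma/2\rceil}\log(1/h).$$

*In particular, the set of optimal controls has upper box dimension at most $\lceil\sigma/2\rceil$ in $L^1(0,T)$. The logarithm can be omitted unless $\sigma$ is even and some optimal control has exactly $\sigma-1$ switchings.*

*Proof.* If some optimal control has at most $\sigma-2$ switchings, then $Z(h)\subseteq B(\sqrt2h)$ by Lemma 4.3, and Lemma 4.4 applies.

Otherwise, all points of the compact set $Z(0)$ have distinct entries. Finitely many neighborhoods from Lemma 4.2 then cover $Z(h)$ for all sufficiently small $h$. A point of $Z(0)$ with $t_\sigma=T$ corresponds to an optimal control with exactly $\sigma-1$ switchings. ∎

*Example 4.6.* The theorem depends on the state being tracked over the whole time horizon. Suppose that only $y(T)$ is tracked and that $\psi$ is an eigenfunction. Reaching an attainable target then imposes a single equation on $t$, so the optimal set can have dimension $\sigma-1$.

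## 5 Upper bounds on the tree size

A cell is not a small box in $\mathcal T$, because it may contain controls with short pulses anywhere between two grid points. The next lemma takes these controls into account.

**Lemma 5.1.** *Let $0<\varepsilon\le\frac12$ and $\delta_\ell>\varepsilon$.*

*(i) If (5) holds for a control $\bar u\in D(\sigma)$ with $\theta$ switchings, then $n_\ell\le C\delta_\ell^{(\sigma+\theta)/4}h_\ell^{-\sigma}$.*

*(ii) For every instance, $n_\ell\le C\delta_\ell^{r/2}h_\ell^{-\sigma}\log(1/\varepsilon)$.*

*Proof.* Write $h=h_\ell$ and $\delta=\delta_\ell$, and note that $\sqrt\kappa\,\sigma h\le\sqrt\delta$. The $\ell$-cell of $u_{b,t}$ depends only on $b$ and the numbers $\lceil t_i/h\rceil$. Hence $n_\ell\le Ch^{-\sigma}$, and we may assume that $\delta$ is smaller than a suitable constant. Moreover, a parameter cube of side $O(\sqrt\delta)$ meets at most $C(\sqrt\delta/h)^\sigma$ cells of level $\ell$ or $\ell+1$.

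(i) By Lemma 3.2, (2), and (5), every control $u$ in an open $\ell$-cell satisfies

$$\|A(u-\bar u)\|\le\sqrt{2\delta}+2\sqrt\kappa\,\sigma h\le4\sqrt\delta.$$

Lemma 4.4, applied for both values of $b$, gives $n_\ell\le C\delta^{-(\sigma-\theta)/4}(\sqrt\delta/h)^\sigma$.

(ii) In view of (i) and Lemma 4.3, we may assume that all optimal controls have at least $\sigma-1$ switchings. By Lemma 3.2 and Theorem 4.5, the number of open $\ell$-cells is at most

$$C\delta^{-\lceil\sigma/2\rceil/2}(\sqrt\delta/h)^\sigma\log(1/\delta)\le C\delta^{r/2}h^{-\sigma}\log(1/\varepsilon).$$

It remains to show that each open $\ell$-cell $R$ contains a bounded number of $(\ell+1)$-cells.

By compactness, controls with at most $\sigma-2$ switchings have excess at least $c$. The control in $R$ that is constant on every grid interval has excess at most $\delta+Ch$, which is less than $c$ for small $\delta$. The fixed values on $G_\ell$ therefore change at least $\sigma-1$ times. No control in $R$ can switch between two neighboring grid points with equal values, as this would add two switchings. Including the last grid interval, at most $\sigma+1$ intervals thus have an undetermined midpoint. So $R$ contains at most $2^{\sigma+1}$ cells of level $\ell+1$. ∎

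**Theorem 5.2.** *For all data $\Omega,T,\psi,y_0,y_{\mathrm d},\sigma$, there is a constant $C$ such that*

$$N_{\mathrm{dy}}(\varepsilon)\le C\,\varepsilon^{-\lceil\sigma/2\rceil/2}\Big(1+\frac\alpha{\sqrt\varepsilon}\Big)^\sigma\log\frac1\varepsilon$$

*for all $\alpha\ge0$ and $0<\varepsilon\le\frac12$. The logarithm can be omitted in the same cases as in Theorem 4.5.*

*Proof.* Let $L$ be the largest level with $\delta_L>\varepsilon$. If there is none, Lemma 3.2 gives the claim. Since $\delta_{\ell+1}\ge\delta_\ell/4$, the numbers $\delta_\ell^{r/2}h_\ell^{-\sigma}$ grow by a factor of at least $2^{\sigma-r}\ge2$ per level, and $\delta_L\le4\varepsilon$. Moreover, $\delta_L>\varepsilon$ implies $h_L^{-1}\le C(\varepsilon^{-1/2}+\alpha/\varepsilon)$. Lemmas 3.2 and 5.1(ii) now yield

$$N_{\mathrm{dy}}(\varepsilon)\le C\varepsilon^{r/2}\big(\varepsilon^{-1/2}+\alpha/\varepsilon\big)^\sigma\log(1/\varepsilon).$$

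This is the asserted bound. The logarithm entered only through Theorem 4.5. ∎

For fixed $\alpha>0$, the same order is obtained without knowing $J^\star$. Process the levels in increasing order, and evaluate one arbitrary feasible control in every new node. Suppose that a node is branched at a point of $G_{\ell+1}\setminus G_\ell$. Its own control is within $Ch_\ell$ of its dual bound, so $Ch_\ell>\varepsilon$. A current leaf containing an optimal control is either pruned or contained in an $\ell$-cell, so the primal bound is at most $J^\star+Ch_\ell$. The branched node thus contains a control of excess $O(h_\ell)$, and the above proofs apply with a sufficiently large multiple of $h_\ell$ in place of $\delta_\ell$.

## 6 Lower bounds on the tree size

### 6.1 Attainable desired states

As in the experiments of [5], we generate the desired state from a binary control.

**Theorem 6.1.** *Let $y_{\mathrm d}=Su_{\mathrm d}$, where $u_{\mathrm d}\in D(\sigma)$ has exactly $\theta$ switchings and $\sigma-\theta$ is even. Then, for all sufficiently small $\varepsilon$ and all $\alpha\ge C\sqrt\varepsilon$,*

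$$N(\varepsilon)\ge c\,\varepsilon^{-(\sigma-\theta)/4}\Big(\frac\alpha{\sqrt\varepsilon}\Big)^\sigma.$$

*For fixed $\alpha>0$, both $N(\varepsilon)$ and $N_{\mathrm{dy}}(\varepsilon)$ are of exact order $\varepsilon^{-(3\sigma-\theta)/4}$.*

*Proof.* Here $E(u)=\frac12\|A(u-u_{\mathrm d})\|^2$. Set

$$m:=\frac{\sigma-\theta}2,\qquad\rho:=\frac1\sigma\sqrt{\frac{2\varepsilon}\kappa},\qquad h:=\frac{17\varepsilon}\alpha.$$

The assumption on $\alpha$ ensures $h\le\rho$. Fix $m$ disjoint compact intervals of positive length in $(0,T)$ that contain no switching point of $u_{\mathrm d}$. We modify $u_{\mathrm d}$ in two ways:

- each switching point is shifted to the right by a multiple of $h$ in $[0,\rho]$;
- in each of the $m$ intervals, the control is flipped on one subinterval whose end points are multiples of $h$ and whose length lies in $(0,\rho]$.

For small $\varepsilon$, these modifications do not overlap. They produce at least

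$$c\,(\rho/h)^\theta(\rho/h^2)^m=c\,\rho^{(\sigma+\theta)/2}h^{-\sigma}$$

controls in $D(\sigma)$. Each has $L^1$-distance at most $\sigma\rho$ from $u_{\mathrm d}$, and hence excess at most $\varepsilon$ by (2). Any two of them satisfy $\alpha\|u-u'\|_1\ge\alpha h>16\varepsilon$. By Lemma 3.1(ii), no set of an $\varepsilon$-certificate contains two of them. This proves the lower bound.

For fixed $\alpha$, we have $\delta_\ell\le Ch_\ell$. As (5) holds with $\bar u=u_{\mathrm d}$, Lemma 5.1(i) gives $n_\ell\le Ch_\ell^{-(3\sigma-\theta)/4}$. Summing over the levels with $Ch_\ell>\varepsilon$ yields the matching upper bound. ∎

For even $\sigma$ and $u_{\mathrm d}=0$, this matches Theorem 5.2 throughout the range $\alpha\ge C\sqrt\varepsilon$. Define the *growth exponent* of an instance as

$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$

Combining Theorem 5.2 with Theorem 6.1 for $\theta\in\{0,1\}$ gives our main result.

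**Corollary 6.2.** *Let $\Omega$, $T$, $y_0$, $\psi\neq0$, and $\alpha>0$ be arbitrary. If $\sigma$ is even, the largest growth exponent over all $y_{\mathrm d}\in L^2(Q)$ equals $3\sigma/4$, and it is attained by the uncontrolled state $y_{\mathrm d}=\zeta$. If $\sigma$ is odd, the supremum lies between $(3\sigma-1)/4$ and $(3\sigma+1)/4$. The same holds with $N_{\mathrm{dy}}$ in place of $N$.*

For even $\sigma$, a fixed Tikhonov term thus at least triples the worst-case exponent in comparison with $\alpha=0$. The choice $\alpha=\sqrt\varepsilon$ keeps all relaxations strictly convex and still gives $O(\varepsilon^{-\sigma/4}\log(1/\varepsilon))$ nodes.

*Example 6.3.* For $\theta=\sigma$, the lower bound in Theorem 6.1 has the order $(\alpha/\sqrt\varepsilon)^\sigma$, which is the classical cluster effect. With $\alpha=0$, the root bound of these instances is already exact. For $\theta=\sigma=1,2,3,4$ and $\alpha=0.005$, Table 4 of [5] reports about $28$, $158$, $957$, and $5573$ subproblems on average. This geometric growth is consistent with our result. The comparison is only qualitative, since those experiments use a relative tolerance, count grid refinements as nodes, and count an initial value of one as a switching.

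### 6.2 Continua of optimal controls

Even without the Tikhonov term, the worst-case exponent is linear in $\sigma$.

**Theorem 6.4.** *Let $\psi$ be an eigenfunction of $-\Delta$. For every $\sigma$, there is a desired state for which the optimal switching vectors contain a smooth manifold of dimension $\lceil\sigma/3\rceil$. For this instance, $N(\varepsilon)\ge c\,\varepsilon^{-\lceil\sigma/3\rceil/2}$ for all $\alpha\ge0$.*

*Proof.* See Appendix B. ∎

For $\alpha=0$, this exponent agrees with the one in Theorem 5.2 if $\sigma\in\{1,2,4\}$. We do not know the exact worst-case exponent for other $\sigma$, nor whether the constant in Theorem 5.2 can be chosen independently of $y_{\mathrm d}$.

## Appendix A. Off-diagonal blocks of the kernel

We prove Theorem 4.1, distinguishing whether the sum in (1) is infinite or finite.

### A.1 Infinitely many eigenvalues

Take $X=\{1,\dots,r\}$ and $Y=\{r+1,\dots,2r\}$, and write $\tau_i:=T-t_i$. For $i\in X$ and $j\in Y$, we have the absolutely convergent expansion

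$$\tau_i\hat K(t_i,t_j)=\sum_n\sum_{m\ge0}\frac{\nu_n}{(2m+1)!}\,(e^{-\tau_i})^{\lambda_n}\,\lambda_n^{2m}\,\tau_j^{2m}.$$

Order the columns by increasing $\tau_j$ and apply the Cauchy–Binet formula twice. The determinant becomes a sum, with positive weights, of the products

$$\det\big((e^{-\tau_i})^{\lambda_{n_k}}\big)\,\det\big(\lambda_{n_k}^{2m_l}\big)\,\det\big(\tau_j^{2m_l}\big)$$

over all $n_1<\dots<n_r$ and $m_1<\dots<m_r$.

A generalized Vandermonde determinant $\det(x_i^{p_k})$ is positive if $0<x_1<\dots<x_r$ and $p_1<\dots<p_r$; see [10]. The first two factors are therefore positive and the third is nonnegative. For $m_l=l-1$, the third is an ordinary Vandermonde determinant, which is positive even if $\tau_{2r}=0$. Hence the block is nonsingular. ∎

### A.2 Finitely many eigenvalues

With fewer than $r$ eigenvalues, the above block is singular. We instead show that a signed sum over all partitions is positive.

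For a partition of $\{1,\dots,2r\}$ into $X=\{i_1<\dots<i_r\}$ and $Y=\{j_1<\dots<j_r\}$, let $\operatorname{sgn}(X,Y)$ be the sign of the permutation $(i_1,j_1,\dots,i_r,j_r)$. For a symmetric matrix $H$ of order $2r$, define

$$\Phi(H):=\sum_{(X,Y)}\operatorname{sgn}(X,Y)\Big(\prod_{j\in Y}j\Big)\det H[X,Y],$$

where the sum runs over all ordered partitions. It does not involve the diagonal of $H$.

Let $L$ be a symmetric positive definite matrix with nonpositive off-diagonal entries, and let $G:=L^{-1}$. The graph of $L$ has an edge $e$ for each nonzero off-diagonal entry $L_e$. A *linkage* of distinct vertices $v_1,\dots,v_{2r}$ is a system $P$ of $r$ vertex-disjoint paths joining them in pairs. Its weight is

$$\omega(P):=\det G[P]\prod_{e\in P}|L_e|>0,$$

where $G[P]$ is the principal submatrix on all vertices of the paths. The first identity below is the classical path expansion of a minor; compare [9].

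**Lemma A.1.** *Let $H:=(G(v_i,v_j))_{i,j}$. Then*

$$
\det H[X,Y]=\sum_{\pi\in S_r}\operatorname{sgn}(\pi)\sum_P\omega(P),
\tag{7}
$$

*where $P$ runs over the linkages joining $v_{i_k}$ to $v_{j_{\pi(k)}}$ for all $k$. If the graph is embedded in a disc with $v_1,\dots,v_{2r}$ on the boundary in this order, then $\Phi(H)\ge\omega(P)$ for every linkage $P$.*

*Proof.* For each $k$, subtract a variable $x_k$ from the entry $(v_{j_k},v_{i_k})$ of $L$. The determinant becomes $\det L\cdot\det(I-\operatorname{diag}(x)H[X,Y])$. Its coefficient of $x_1\cdots x_r$ is $(-1)^r\det L\,\det H[X,Y]$.

In the Leibniz expansion, this coefficient comes from the permutations containing all arcs $v_{j_k}\to v_{i_k}$. Deleting these arcs from their cycles leaves a linkage $P$, with an associated $\pi\in S_r$. Each of these cycles contributes minus the product of its negated entries, and their number equals the number of cycles of $\pi$. Together they contribute $(-1)^r\operatorname{sgn}(\pi)\prod_{e\in P}|L_e|$. The vertices outside $P$ contribute their principal minor of $L$, which equals $\det L\,\det G[P]$ by Jacobi's identity. This proves (7).

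Now insert (7) into $\Phi(H)$. A given linkage occurs for $2^r$ partitions, according to which end of each path is placed in $Y$. It occurs with the sign of the permutation $(i_1,j_{\pi(1)},\dots,i_r,j_{\pi(r)})$. By planarity, its pairing is noncrossing. A noncrossing pairing gives an even permutation when each pair is listed in increasing order, as one sees by successively removing adjacent pairs. The sign is thus $(-1)^a$, where $a$ is the number of pairs whose smaller element lies in $Y$. Summing over the $2^r$ partitions gives

$$\Phi(H)=\sum_P\omega(P)\prod_{i<j\text{ paired by }P}(j-i).$$

Each of these products is at least one. ∎

*Proof of Theorem 4.1 for eigenvalues $\lambda_1<\dots<\lambda_n$.* We may assume $\sum_k\nu_k=1$, and we first suppose $t_{2r}<T$. We approximate $K$ by the inverse of a matrix whose graph is a rectangular grid.

For a step size $h>0$, set $\mu_k:=2\cosh(\lambda_kh)-2>0$. The Lanczos process for $\operatorname{diag}(\mu_k)$ with starting vector $(\sqrt{\nu_k})_k$ yields a symmetric tridiagonal matrix $M$ with eigenvalues $\mu_k$, whose normalized eigenvectors have squared first entries $\nu_k$. After changing signs of basis vectors, its off-diagonal entries are nonpositive.

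Let $D:=\operatorname{tridiag}(-1,2,-1)$ have order $m-1$, where the index $p$ represents the time $T-(m-p)h$. The matrix

$$L:=D\otimes I+I\otimes M$$

is positive definite with nonpositive off-diagonal entries. Its graph is a grid with $n$ rows, and the entries along each row equal $-1$. On the first row, $L^{-1}$ restricts to

$$G^h:=\sum_k\nu_k(D+\mu_kI)^{-1}\ \succeq\ (D+\mu_nI)^{-1}=:G_n^h.$$

Choose vertices $v_1<\dots<v_{2r}$ in the first row. Let $P_0$ be the linkage joining $v_{2i-1}$ to $v_{2i}$ along this row, and let $X_0$ and $Y_0$ be the sets of odd and even indices. Lemma A.1 gives

$$
\Phi\big((G^h(v_i,v_j))_{i,j}\big)\ge\det G^h[P_0]\ge\det G_n^h[P_0]=\det\big(G_n^h(v_i,v_j)\big)_{i\in X_0,j\in Y_0}.
\tag{8}
$$

The last equation is (7) for the matrix $D+\mu_nI$. Its graph is a path, so $P_0$ is its only linkage.

For $p\le q$, the $(p,q)$ entry of $(D+\mu_kI)^{-1}$ is

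$$\frac{\sinh(p\lambda_kh)\,\sinh((m-q)\lambda_kh)}{\sinh(\lambda_kh)\,\sinh(m\lambda_kh)}.$$

Let $h\to0$ and $mh\to\infty$, with $p$ and $q$ representing times that tend to $s$ and $t$. After multiplication by $h$, this entry tends to $f_{\lambda_k}(s)g_{\lambda_k}(t)$. We let the times of the $v_i$ tend to $t_i$ and multiply (8) by $h^r$. With $\lambda:=\lambda_n$, the limit reads

$$
\begin{aligned}
\Phi\big((K(t_i,t_j))_{i,j}\big)&\ge\det\big(f_\lambda(t_{\min\{i,j\}})\,g_\lambda(t_{\max\{i,j\}})\big)_{i\in X_0,j\in Y_0}\\
&=f_\lambda(t_1)\,g_\lambda(t_{2r})\prod_{k=1}^{r-1}\frac{\sinh(\lambda(t_{2k+1}-t_{2k}))}{\lambda}.
\end{aligned}
$$

To verify the equation, subtract $f_\lambda(t_{2k+1})/f_\lambda(t_{2k-1})$ times row $k$ from row $k+1$, for $k=r-1,\dots,1$. Row $k+1$ then has the entry $-\sinh(\lambda(t_{2k+1}-t_{2k}))/\lambda$ in column $k$ and zeros to its right. Expanding along the last column gives the product.

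Finally, divide by $\prod_i(T-t_i)$. The left-hand side becomes $\Phi((\hat K(t_i,t_j))_{i,j})$. The right-hand side is positive, and so is its limit as $t_{2r}\to T$, because $g_\lambda(t)/(T-t)\to1$. Hence $\Phi((\hat K(t_i,t_j))_{i,j})>0$ also for $t_{2r}=T$, and at least one of the determinants in this sum is nonzero. ∎

## Appendix B. A manifold of optimal controls

We prove Theorem 6.4. By scaling, we may assume $\|\psi\|_{L^2(\Omega)}=1$ in the construction. Then $K(s,t)=f(s)g(t)$ for $s\le t$, where $f=f_\lambda$ and $g=g_\lambda$ are positive on $(0,T)$ and $f/g$ is strictly increasing.

### B.1 Local construction

Fix $0<t_1^\star<\dots<t_\sigma^\star<T$. Let $x_i$ and $w_i$ be the primitives of $(-1)^if$ and $(-1)^ig$ that vanish at $t_i^\star$. Up to separable terms, $V$ equals

$$\tilde V(t):=\sum_{i<j}x_i(t_i)\,w_j(t_j).$$

Let $M:=\{1,4,7,\dots\}\cap\{1,\dots,\sigma\}$. For $m\in M$, consider the group $I_m:=\{m-1,m,m+1\}\cap\{1,\dots,\sigma\}$ and impose the equations

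$$
\sum_{i\in I_m}x_i(t_i)=0\quad\text{if }m<\sigma,\qquad\qquad\sum_{i\in I_m}w_i(t_i)=0\quad\text{if }m>1.
\tag{9}
$$

These are $|I_m|-1$ equations. All maximal minors of their Jacobian are nonzero, by the properties of $f$ and $g$. Near $t^\star$, they thus define a curve in the coordinates of the group, and each of these coordinates can serve as its parameter. If $3$ divides $\sigma$, then the index $\sigma$ belongs to no group, and we impose $t_\sigma=t_\sigma^\star$. Altogether, we obtain a manifold $\mathcal M$ of dimension $|M|=\lceil\sigma/3\rceil$, parametrized by $(t_m)_{m\in M}$.

Consider the derivative

$$\partial_i\tilde V=w_i'(t_i)\sum_{k<i}x_k(t_k)+x_i'(t_i)\sum_{k>i}w_k(t_k).$$

On $\mathcal M$, the contributions of all indices outside the group of $i$ cancel by (9). So $\partial_i\tilde V$ is a smooth function of $t_i$ alone there, and it vanishes for an index outside all groups. We can therefore choose smooth functions $\tilde\varphi_i$ such that

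$$F(t):=\tilde V(t)+\sum_i\tilde\varphi_i(t_i)$$

has zero gradient on $\mathcal M$. For an index $\sigma$ outside all groups, we take $\tilde\varphi_\sigma(t):=\frac12K(t_\sigma^\star,t_\sigma^\star)(t-t_\sigma^\star)^2$.

After conjugation with $\operatorname{diag}((-1)^i)$, the Hessian of $F$ at $t^\star$ has the form $K^\star+\operatorname{diag}(d)$, where $K^\star:=(K(t_i^\star,t_j^\star))_{i,j}$. The matrix $K^\star$ is positive definite, being the Gram matrix of the linearly independent functions $e^{-\lambda(\cdot-t_i^\star)}\chi_{[t_i^\star,T)}$.

The conjugated tangent vector $v$ of the $m$-th curve lies in the kernel of $K^\star+\operatorname{diag}(d)$, and its support is exactly $I_m$. Differentiating (9) gives $\sum_if(t_i^\star)v_i=0$ if $m<\sigma$, and $\sum_ig(t_i^\star)v_i=0$ if $m>1$. Hence $(K^\star v)_i=0$ for $i\in I_m\setminus\{m\}$, which forces $d_i=0$ for these indices.

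So $d$ vanishes outside $M$. Near $t^\star$, the function $F$ is therefore strictly convex in $(t_i)_{i\notin M}$ for fixed $(t_m)_{m\in M}$, and its minimizer in these variables lies on $\mathcal M$. As $F$ is constant on $\mathcal M$, there are disjoint compact intervals $U_i\subset(0,T)$ around the $t_i^\star$ such that all points of $\mathcal M$ in $\prod_iU_i$ minimize $F$ over this box.

### B.2 Choice of the desired state

For $q\in C_c^\infty(0,T)$, let $y_{\mathrm d}:=\zeta+(\lambda q'-q'')\psi$. Integration by parts gives $(Au,y_{\mathrm d}-\zeta)_{L^2(Q)}=\int_0^Tuq'\,dt$, and hence

$$
\tfrac12\|Su-y_{\mathrm d}\|^2=\tfrac12\|Au\|^2+\sum_\tau[u]_\tau\,q(\tau)+\text{const}.
\tag{10}
$$

Here $\tau$ runs over the switching points of $u$, and $[u]_\tau=\pm1$ is the jump. The function $\frac12\|Au_{0,t}\|^2$ differs from $\tilde V(t)$ by smooth separable terms. Since the $U_i$ are disjoint, there is a choice $q=q_0$ for which (10) agrees with $F(t)$, up to a constant, for all $u=u_{0,t}$ with $t\in\prod_iU_i$.

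To make these local minimizers global, choose a smooth function $q_1$ with support in $\bigcup_iU_i$ such that $0\le(-1)^iq_1\le1$ on $U_i$, with value one on a smaller interval $U_i'$ around $t_i^\star$. Then $\sum_\tau[u]_\tau q_1(\tau)\ge-\sigma$ on $D(\sigma)$, with equality for $u_{0,t}$ if $t\in\prod_iU_i'$.

If this sum is less than $-(\sigma-1)$, then $u$ has $\sigma$ switchings and every summand is negative. Consecutive switchings have opposite jumps, so they lie in different intervals $U_i$. This forces $u=u_{0,t}$ with $t\in\prod_iU_i$.

Now take $q:=q_0+\Lambda q_1$, where $\Lambda$ exceeds the oscillation on $D(\sigma)$ of (10) for $q_0$. Then all controls $u_{0,t}$ with $t\in\mathcal M\cap\prod_iU_i'$ are globally optimal.

Finally, let $t,t'\in\prod_iU_i'$. Between $U_k$ and $U_{k+1}$, or between $U_\sigma$ and $T$ if $k=\sigma$, the primitive of $u_{0,t}-u_{0,t'}$ equals $\sum_{i\le k}(-1)^i(t_i-t_i')$. By (2), this implies $\|A(u_{0,t}-u_{0,t'})\|\ge c|t-t'|$. The manifold thus contains $c\,\varepsilon^{-\lceil\sigma/3\rceil/2}$ optimal controls that pairwise satisfy $\|A(u-u')\|^2>16\varepsilon$. Lemma 3.1(ii) gives the bound on $N(\varepsilon)$. ∎
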